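\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Proper Bayes minimax multiple shrinkage toward arbitrary targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the estimation of a multivariate normal mean under quadratic loss, we determine when one fixed proper prior can generate admissible minimax multiple shrinkage estimators for every configuration of targets. If the recentered Bayes estimators are weighted by the power $1/\tau$ of their marginal likelihoods, such a prior exists if and only if the dimension is at least five and $\tau$ is an integer greater than one. In particular, ordinary mixtures never have this property, as we show by proving a converse to George's superharmonicity theorem. For $\tau=2$ we obtain explicit estimators which, for any number of targets in any position, are proper Bayes and minimax. At every parameter value their risk exceeds that of the $i$th single target estimator by at most $4\log(1/w_i)+\sqrt2$, where $w_i$ is the weight of that target. By contrast, the risk reduction obtained from rescaled Strawderman priors vanishes as the targets move apart. The construction rests on the fact that a posterior mean computed with twice the true noise variance is exactly a posterior mean for the true variance under another prior.
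\end{abstract}

\section{Introduction}

Suppose that $X\sim N_d(\theta,I_d)$ is observed and that an estimator $\delta$ of $\theta\in\R^d$ is judged by its risk
\[
R(\theta,\delta)=\E_\theta\|\delta(X)-\theta\|^2 .
\]
An estimator is minimax exactly when its risk never exceeds $d$, the risk of $X$. James and Stein \cite{JS} showed that for $d\ge3$ a minimax estimator can have very small risk near a chosen target. Strawderman \cite{S71} showed that for $d\ge5$ it can also be Bayes under a proper prior, and hence admissible. Large classes of spherically symmetric priors with this property are now available \cite{FSW98,FSW25}.

When several targets $\theta_1,\dots,\theta_k$ are plausible, George \cite{G86a,G86b} proposed to recenter one prior at each of them and to use the mixture. If the marginal density is superharmonic, the resulting multiple shrinkage estimator is minimax for all targets and all weights. Such a marginal cannot come from a proper prior \cite{FSW98}. Bhagwat, Strawderman and George \cite{BSG} recently gave the first proper Bayes minimax multiple shrinkage estimators. They inflate the variance of the marginal by a factor proportional to $D=\max_{i,j}\|\theta_i-\theta_j\|^2$. The generating prior therefore depends on the targets, and, as we note in Section \ref{sec:oracle}, the risk reduction is $O(1/D)$ throughout the parameter space.

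This leaves open whether George's theorem has a true counterpart for proper priors. Can one fixed proper prior serve every configuration of targets? Can the resulting estimator be nearly as good as the best of its components? We show that the answer to the first question is negative for ordinary mixtures, and that both answers become positive after a simple change in the weighting.

Let $m$ be the marginal of a proper prior, and give the Bayes estimator centered at $\theta_i$ a weight proportional to $w_i\,m(x-\theta_i)^{1/\tau}$. We call $\tau>0$ the temperature; ordinary mixtures have $\tau=1$. We prove that a proper prior for which all these estimators are admissible and minimax exists \emph{if and only if $d\ge5$ and $\tau\in\{2,3,\dots\}$} (Theorem \ref{thm:iff}). At $\tau=2$ we obtain an explicit proper Bayes estimator $\delta_W$ which satisfies, for all targets, all probability weights $w_i$ and all $\theta$,
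\begin{equation}\label{eq:headline}
R(\theta,\delta_W)<d
\qquad\text{and}\qquad
R(\theta,\delta_W)\le\min_i\left\{\frac{d\,\|\theta-\theta_i\|^2}{d+\|\theta-\theta_i\|^2}+4\log\frac1{w_i}\right\}+7
\end{equation}
(Theorems \ref{thm:main} and \ref{thm:oracle}). The first term in braces is the risk of ideal linear shrinkage toward $\theta_i$. The bound does not involve the separation of the targets, and the finite list of targets may be replaced by any probability distribution on $\R^d$.

The temperature $\tau=2$ comes from the theory of aggregation. Leung and Barron \cite{LB} observed that halving the exponent in Bayesian model weights removes the term of the unbiased risk estimate that measures disagreement between the components. They, and Dalalyan and Tsybakov \cite{DT}, obtained oracle inequalities with the penalty appearing in \eqref{eq:headline}. Exponential weighting of finitely many points has unbounded risk, however, and tempering appears to give up the Bayes property. Our starting point is that at integer temperatures the Bayes property is retained, although the prior changes. Moreover, the new prior can be proper when the original one is not.

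In Section \ref{sec:single} we prove this fact and introduce the single target estimators. In Section \ref{sec:multiple} we combine them, prove that the result is proper Bayes and minimax, and write down its prior. Section \ref{sec:oracle} contains the oracle inequalities. In Section \ref{sec:necessity} we prove the converse to George's theorem and complete the classification of dimensions and temperatures.

\section{Tempered Bayes shrinkage estimation}\label{sec:single}

Let $\phi_v$ be the $N_d(0,vI_d)$ density, let $\phi=\phi_1$, and let $Z$ have density $\phi$. We write $\nabla^2$ for the Laplacian. By a prior we mean a nonzero measure $\pi$ on $\R^d$ whose marginal $m=\pi*\phi$ is everywhere finite. The function $e^{\|x\|^2/2}m(x)$ is then a Laplace transform. It is therefore log-convex, and $m$ extends to an entire function on $\mathbf C^d$. The prior is proper exactly when $m$ is integrable, and we do not insist on normalizing it.

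We use two results of Brown \cite{Brown}. First, the posterior mean is
\begin{equation}\label{eq:brown}
\delta_\pi(x)=x+\nabla\log m(x).
\end{equation}
Second, every admissible estimator agrees almost everywhere with $\delta_\pi$ for some prior $\pi$. In the other direction, if $\pi$ is proper then $\delta_\pi$ has finite Bayes risk and is the unique Bayes rule, so it is admissible.

We also use Stein's identity \cite{Stein}. If $\delta(x)=x+\gamma(x)$, where $\gamma$ is bounded and has bounded continuous derivatives, then
\[
R(\theta,\delta)=d+\E_\theta\,\hat\Delta\delta(X),\qquad \hat\Delta\delta=2\operatorname{div}\gamma+\|\gamma\|^2 .
\]
When $\gamma=\tau\nabla\log u$ this reads
\begin{equation}\label{eq:sure}
\hat\Delta\delta=2\tau\,\frac{\nabla^2u}{u}+\frac{\tau-2}{\tau}\,\|\gamma\|^2 .
\end{equation}

Now let $\mu$ be a measure and put $u=\mu*\phi_\tau$. Then $x+\tau\nabla\log u(x)$ is the posterior mean under $\mu$ computed as though the noise variance were $\tau$. The next lemma is a form of the familiar fact that integer powers of a Laplace transform are Laplace transforms; see, for example, \cite{Jor}.

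\begin{lemma}\label{lem:power}
Let $\tau$ be a positive integer and let $u=\mu*\phi_\tau$ be finite and positive. Then $u^\tau$ is the marginal of a prior $\Pi$ in the model $X\sim N_d(\theta,I_d)$, and
\[
\delta_\Pi(x)=x+\tau\nabla\log u(x).
\]
The prior $\Pi$ is proper if and only if $u\in L^\tau(\R^d)$.
\end{lemma}

\begin{proof}
For points $\xi_1,\dots,\xi_\tau$ with average $\bar\xi$ we have
$\sum_j\|x-\xi_j\|^2=\tau\|x-\bar\xi\|^2+\sum_j\|\xi_j-\bar\xi\|^2$. Hence, for a constant $C=C(d,\tau)$,
\[
u(x)^\tau=\int\phi(x-\bar\xi)\;C\exp\Big\{-\frac1{2\tau}\sum_{j=1}^\tau\|\xi_j-\bar\xi\|^2\Big\}\,\mu(d\xi_1)\cdots\mu(d\xi_\tau).
\]
Let $\Pi$ be the image, under $(\xi_1,\dots,\xi_\tau)\mapsto\bar\xi$, of the measure against which $\phi(x-\bar\xi)$ is integrated here. Then $u^\tau=\Pi*\phi$, and the remaining assertions follow from \eqref{eq:brown} and $\Pi(\R^d)=\int u^\tau$.
\end{proof}

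A first consequence concerns exponential weighting itself.

\begin{corollary}\label{cor:ewa}
Let $\tau>0$. The exponentially weighted aggregate
\[
\frac{\int\xi\,e^{-\|x-\xi\|^2/(2\tau)}\,\mu(d\xi)}{\int e^{-\|x-\xi\|^2/(2\tau)}\,\mu(d\xi)}
\]
is admissible for every probability measure $\mu$ if and only if $\tau$ is an integer.
\end{corollary}

\begin{proof}
The function $u=\mu*\phi_\tau$ is bounded and integrable, so for integer $\tau$ the aggregate is proper Bayes by Lemma \ref{lem:power}. If $\mu$ is uniform on $\pm(1,0,\dots,0)$, then $u^\tau\propto e^{-\|x\|^2/2}\cosh^\tau(x_1/\tau)$. The zeros of $\cosh$ are simple, so for noninteger $\tau$ this function has no entire extension and is not a marginal. By Brown's theorem the aggregate is then inadmissible.
\end{proof}

Our single target estimators are those of Strawderman \cite{S71} and Berger \cite{Berger}, computed with noise variance $\tau$. For $b>0$ let
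\begin{equation}\label{eq:kernel}
u(x)=f(\|x\|^2),\qquad f(t)=\int_0^1\lambda^{b/(2\tau)-1}e^{-\lambda t/(2\tau)}\,d\lambda .
\end{equation}
Let $\E^*_t$ denote expectation under the density on $(0,1)$ proportional to this integrand, and put $\ell(t)=\E_t^*[\lambda]=-2\tau f'(t)/f(t)$. The estimator with target $\xi$ is
\begin{equation}\label{eq:single}
\delta^\xi(x)=x+\tau\nabla\log u(x-\xi)=x-\ell(\|x-\xi\|^2)\,(x-\xi).
\end{equation}
It has the form studied by Baranchik \cite{Bar}, with $r(t)=t\ell(t)$.

\begin{lemma}\label{lem:kernel}
The kernel \eqref{eq:kernel} has the following properties.
\begin{enumerate}
\item[(i)] $u=\mu*\phi_\tau$ for some measure $\mu$, and $u\in L^\tau(\R^d)$ if $b>d$.
\item[(ii)] $\ell$ is decreasing and $0<\ell<1$. Moreover $t\ell(t)=b-q(t)$, where $q$ is positive and decreasing.
\item[(iii)] The partial derivatives of $u$ of orders one and two are bounded by a constant multiple of $u$.
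\item[(iv)] If $b\le2(d-2)$, then $\hat\Delta\delta^\xi(x)<0$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0<\lambda<1$ the function $e^{-\lambda\|x\|^2/(2\tau)}$ is a multiple of $\phi_{\tau/\lambda}=\phi_{\tau(1-\lambda)/\lambda}*\phi_\tau$. Also $u$ is bounded, and extending the integral in \eqref{eq:kernel} to $(0,\infty)$ gives $u(x)^\tau\le C\|x\|^{-b}$.

(ii) The derivative $\ell'(t)$ is $-1/(2\tau)$ times the variance of $\lambda$ under $\E^*_t$. Integrating the derivative of $\lambda^{b/(2\tau)}e^{-\lambda t/(2\tau)}$ over $(0,1)$ gives $t\ell(t)=b-q(t)$ with
\[
q(t)=2\tau\Big/\int_0^1\lambda^{b/(2\tau)-1}e^{(1-\lambda)t/(2\tau)}\,d\lambda .
\]

(iii) With $t=\|x\|^2$ we have $\|\nabla u\|^2/u^2=t\ell^2/\tau^2\le b/\tau^2$ and
$|\partial_i\partial_ju|/u\le t\,\E_t^*[\lambda^2]/\tau^2+\ell/\tau\le b/\tau^2+1/\tau$.

(iv) For $r(t)=t\ell(t)$ and $t=\|x-\xi\|^2$, differentiation gives
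$\hat\Delta\delta^\xi=\ell(t)\{r(t)-2(d-2)\}-4r'(t)$. By (ii), $r<b$ and $r'\ge0$.
\end{proof}

\section{Tempered multiple shrinkage estimation}\label{sec:multiple}

Let $\pi$ be any prior, with marginal $m$, and put $u=m^{1/\tau}$. The Bayes estimator under $\pi$ recentered at $\xi$ is $\delta^\xi(x)=x+\tau\nabla\log u(x-\xi)$. Let $W$ be the probability measure with mass $w_i$ at the target $\theta_i$, $i=1,\dots,k$. The \emph{multiple shrinkage estimator generated by $\pi$ at temperature $\tau$} is
\begin{equation}\label{eq:multi}
\delta_W(x)=x+\tau\nabla\log u_W(x)=\int\delta^\xi(x)\,\rho_x(d\xi),
\qquad u_W=W*u,\qquad \rho_x(d\xi)=\frac{u(x-\xi)\,W(d\xi)}{u_W(x)} .
\end{equation}
For $\tau=1$ this is the Bayes estimator under the ordinary mixture of the recentered priors, which is the estimator of \cite{G86a} and \cite{BSG}.

In this section and the next, $\tau$ is an integer, $u$ is the kernel \eqref{eq:kernel}, and $\pi$ is the prior with marginal $u^\tau$ provided by Lemmas \ref{lem:power} and \ref{lem:kernel}(i). Lemma \ref{lem:kernel}(iii) then permits differentiation under the integral for an arbitrary probability measure $W$ on $\R^d$. It also shows that Stein's identity applies to $\delta_W$. We allow such $W$ from here on.

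The following identity is due to George \cite{G86a} for $\tau=1$. The cancellation at $\tau=2$ is the one found by Leung and Barron \cite{LB}.

\begin{lemma}\label{lem:conflict}
For all $x$,
\[
\hat\Delta\delta_W(x)=\int\hat\Delta\delta^\xi(x)\,\rho_x(d\xi)-\frac{\tau-2}{\tau}\int\|\delta^\xi(x)-\delta_W(x)\|^2\,\rho_x(d\xi).
\]
\end{lemma}

\begin{proof}
The ratio $\nabla^2u_W(x)/u_W(x)$ is the $\rho_x$-average of $\nabla^2u(x-\xi)/u(x-\xi)$, and $\delta_W(x)-x$ is the $\rho_x$-average of $\delta^\xi(x)-x$. Substitute these in \eqref{eq:sure}, and write the squared norm of the mean as the mean squared norm minus the variance.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge5$ and $d<b\le2(d-2)$, and let $\tau\ge2$ be an integer. For every probability measure $W$ on $\R^d$, the estimator $\delta_W$ defined by \eqref{eq:kernel} and \eqref{eq:multi} is Bayes under a proper prior, and $R(\theta,\delta_W)<d$ for all $\theta$. In particular it is admissible and minimax.
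\end{theorem}

\begin{proof}
By Lemma \ref{lem:kernel}(i), $u_W=(W*\mu)*\phi_\tau$, and Jensen's inequality gives $\int u_W^\tau\le\int u^\tau<\infty$. Thus $\delta_W$ is proper Bayes by Lemma \ref{lem:power}. Since $\tau\ge2$, Lemmas \ref{lem:kernel}(iv) and \ref{lem:conflict} give $\hat\Delta\delta_W<0$ everywhere.
\end{proof}

\begin{example}[George's estimator with doubled variance]\label{ex:george}
Take $\tau=2$ and $b=2(d-2)$. Stein's harmonic prior $\|\theta\|^{2-d}$ is proportional to $\int_0^\infty\phi_v(\theta)\,dv$. Its convolution with $\phi_2$ is therefore proportional to $\int_2^\infty\phi_v\,dv$, and the substitution $v=2/\lambda$ shows that this is a multiple of $u$. Hence $\delta_W$ is the formal Bayes multiple shrinkage estimator under the improper prior $\sum_iw_i\|\theta-\theta_i\|^{2-d}$, as in \cite{G86b}, computed as though the noise variance were $2$. For $d\ge5$, this one change makes the estimator proper Bayes and leaves it minimax.
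\end{example}

\begin{example}[The prior at temperature two]\label{ex:prior}
Let $\tau=2$. For $\lambda,\lambda'\in(0,1)$ and $\xi,\xi'\in\R^d$ put
\[
\Lambda=\frac{\lambda+\lambda'}2,\qquad \zeta=\frac{\lambda\xi+\lambda'\xi'}{\lambda+\lambda'} .
\]
Completing the square in $u_W(x)^2$ shows that $\delta_W$ is the posterior mean under the hierarchical prior
\begin{align*}
\theta\mid\lambda,\lambda',\xi,\xi'&\sim N_d\Big(\zeta,\frac{1-\Lambda}{\Lambda}I_d\Big),\\
(\lambda,\lambda',\xi,\xi')&\sim C\,(\lambda\lambda')^{b/4-1}\Lambda^{-d/2}
\exp\Big\{-\frac{\lambda\lambda'\|\xi-\xi'\|^2}{8\Lambda}\Big\}\,d\lambda\,d\lambda'\,W(d\xi)\,W(d\xi').
\end{align*}
With a single target at the origin this is the generating prior $\pi$, which we now normalize. It is a normal variance mixture whose mixing density on $(0,1/2]$ is proportional to $\Lambda^{(b-d)/2-1}$. On that range it has Strawderman's form $\Lambda^{-\alpha}$, with $\alpha=1/2$ when $b=d+1$.

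With $k$ targets, the terms with $\xi=\xi'$ are recentered copies of $\pi$. The other terms have their centers $\zeta$ on the segments joining the targets. Given prior probabilities $p_1,\dots,p_k$, choose $w_i\propto\sqrt{p_i}$. The prior is then
\[
(1-\varepsilon)\sum_{i=1}^kp_i\,\pi(\cdot-\theta_i)+\varepsilon\,\pi',
\]
where the probability measure $\pi'$ collects the terms with $\xi\ne\xi'$. The pair $(i,j)$ has mass proportional to $w_iw_jA(\theta_i-\theta_j)$, where $A(a)=\int u(x)u(x-a)\,dx/\int u^2$. Since $\sum_{i\ne j}w_iw_j\le(k-1)\sum_iw_i^2$, we obtain
\[
\varepsilon\le(k-1)\max_{i\ne j}A(\theta_i-\theta_j).
\]
Because $u\in L^2$, $A(a)\to0$ as $\|a\|\to\infty$. Thus the $p_i$ keep their meaning as prior probabilities, and for well separated targets only a small additional component is needed to secure minimaxity.
\end{example}

\section{Risk reduction near the targets}\label{sec:oracle}

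Throughout this section $\tau=2$ and $d<b\le2(d-2)$. Write $\hat\Delta\delta^\xi(x)=-G(\|x-\xi\|^2)$, so that $G$ is the unbiased estimate of the risk reduction of a single target estimator. Lemma \ref{lem:conflict} becomes
\begin{equation}\label{eq:average}
-\hat\Delta\delta_W(x)=\int G(\|x-\xi\|^2)\,\rho_x(d\xi).
\end{equation}
We shall show that the weights $\rho_x$ favor good targets at least as strongly as exponential weights based on a slight modification of $G$. Put
\[
t_0=2(d-2)-b,\qquad \ell_0=\ell(t_0),\qquad
H(t)=\begin{cases}G(t),&t\ge t_0,\\[2pt] b+\int_t^{t_0}\ell(s)\,ds,&0\le t<t_0 .\end{cases}
\]
Note that $0\le t_0<d-4<b-4$.

\begin{lemma}\label{lem:H}
The functions $H$ and $fe^{-H/4}$ are bounded and non-increasing. Moreover
\begin{equation}\label{eq:GH}
G(t)=b+(t_0-t)\ell(t),\qquad 0\le G(t)-H(t)\le(1-\ell_0)(t_0-t)_+,\qquad 1-\ell_0\le\frac2{2+\sqrt b}.
\end{equation}
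\end{lemma}

\begin{proof}
By \eqref{eq:sure}, $G=-4\nabla^2u/u=2d\ell-t\,\E^*_t[\lambda^2]$. Integrating the derivative of $\lambda^{b/4}(1-\lambda)e^{-\lambda t/4}$ over $(0,1)$ gives
\begin{equation}\label{eq:parts}
t\,\E_t^*[\lambda(1-\lambda)]=b(1-\ell)-4\ell .
\end{equation}
Eliminating $\E_t^*[\lambda^2]$ yields $G=b+(t_0-t)\ell=t_0\ell+q$. By Lemma \ref{lem:kernel}(ii), $G$ is positive and decreasing. Since $G(t_0)=b$, the function $H$ is continuous, positive and decreasing.

For $t>t_0$ we have $H'=-\ell+(t_0-t)\ell'\ge-\ell$, and for $t<t_0$ we have $H'=-\ell$. As $(\log f)'=-\ell/4$, the function $\log f-H/4$ is non-increasing. For $t<t_0$,
\[
G(t)-H(t)=\int_t^{t_0}\{\ell(t)-\ell(s)\}\,ds ,
\]
and the integrand lies in $[0,1-\ell_0]$. Finally, \eqref{eq:parts} at $t_0$, Jensen's inequality and $t_0\le b-4$ give
\[
b(1-\ell_0)-4\ell_0\le(b-4)\ell_0(1-\ell_0).
\]
This is equivalent to $b(1-\ell_0)^2\le4\ell_0^2$, which gives the last assertion.
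\end{proof}

Let $\KL(Q,W)$ denote the Kullback--Leibler divergence of $Q$ from $W$.

\begin{lemma}\label{lem:gibbs}
For all $x$ and all probability measures $Q$ and $W$ on $\R^d$,
\[
-\hat\Delta\delta_W(x)\ge\int H(\|x-\xi\|^2)\,Q(d\xi)-4\KL(Q,W).
\]
\end{lemma}

\begin{proof}
Put $h(\xi)=H(\|x-\xi\|^2)$, and let $\nu$ be the probability measure proportional to $e^{h/4}W$. The density of $\rho_x$ with respect to $\nu$ is proportional to $fe^{-H/4}$, evaluated at $\|x-\xi\|^2$. By Lemma \ref{lem:H}, this density and $h$ are both non-increasing functions of $\|x-\xi\|^2$, so their covariance under $\nu$ is nonnegative. Together with \eqref{eq:average} and $G\ge H$, this gives
\[
-\hat\Delta\delta_W(x)\ge\int h\,d\rho_x\ge\int h\,d\nu\ge\int h\,d\nu-4\KL(\nu,W).
\]
We finish with the Gibbs variational principle, as in \cite{Catoni,DT}. For every $Q$,
\[
\int h\,dQ-4\KL(Q,W)=4\log\int e^{h/4}\,dW-4\KL(Q,\nu),
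\]
and this is largest at $Q=\nu$.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $\delta_W$ be the proper Bayes minimax estimator of Theorem \ref{thm:main} with $\tau=2$. For every $\theta$ and every probability measure $Q$ on $\R^d$,
\begin{equation}\label{eq:oracle1}
R(\theta,\delta_W)\le\int R(\theta,\delta^\xi)\,Q(d\xi)+4\KL(Q,W)+\sqrt2 .
\end{equation}
The term $\sqrt2$ may be omitted when $b=2(d-2)$. When $b=d+1$,
\begin{equation}\label{eq:oracle2}
R(\theta,\delta_W)\le\int\frac{d\,\|\theta-\xi\|^2}{d+\|\theta-\xi\|^2}\,Q(d\xi)+4\KL(Q,W)+7 .
\end{equation}
\end{theorem}

\begin{proof}
Let $T_\xi=\|X-\xi\|^2$. Taking expectations in Lemma \ref{lem:gibbs} gives
\begin{equation}\label{eq:master}
R(\theta,\delta_W)\le\int\{d-\E_\theta H(T_\xi)\}\,Q(d\xi)+4\KL(Q,W).
\end{equation}
The variable $T_\xi$ is stochastically at least as large as $\chi^2_d$, and $t_0\le d$. Hence
\[
\E_\theta(t_0-T_\xi)_+\le\tfrac12\E|\chi_d^2-d|\le\sqrt{d/2}.
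\]
By \eqref{eq:GH}, $\E_\theta\{G(T_\xi)-H(T_\xi)\}\le(2/\sqrt d)\sqrt{d/2}=\sqrt2$, and $G=H$ when $t_0=0$. Since $R(\theta,\delta^\xi)=d-\E_\theta G(T_\xi)$, this proves \eqref{eq:oracle1} and the sentence following it.

Now let $b=d+1$, so that $t_0=d-5$. For $d\le7$, \eqref{eq:oracle2} follows from minimaxity, so assume $d>7$. Put $\kappa=\sqrt{t_0b}$ and note that $\kappa^2=d^2-4d-5\ge(d-3)^2$. We claim that
\begin{equation}\label{eq:affine}
H(t)\ge2s\kappa-s^2t\qquad\text{for all }t\ge0\text{ and }0\le s\le s_0:=\sqrt{\ell_0}.
\end{equation}
For $t\ge t_0$, the bound $\ell(t)\le b/t$ gives
\[
H(t)=b-(t-t_0)\ell(t)\ge\kappa^2/t\ge2s\kappa-s^2t.
\]
For $t<t_0$ we then have $H(t)\ge H(t_0)+\ell_0(t_0-t)\ge2s\kappa-s^2t_0+s^2(t_0-t)$. This proves \eqref{eq:affine}.

Write $\eta=\|\theta-\xi\|^2$, so that $\E_\theta T_\xi=d+\eta$. By \eqref{eq:affine} and $d-\kappa\le3$,
\[
d-\E_\theta H(T_\xi)\le d(1-s)^2+s^2\eta+6\qquad(0\le s\le s_0).
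\]
The function $d(1-s)^2+s^2\eta$ has minimum value $d\eta/(d+\eta)$, attained at $s_*=d/(d+\eta)$. If $s_*\le s_0$, take $s=s_*$. Otherwise take $s=s_0$. Then $s_0^2\eta\le s_*^2\eta\le d\eta/(d+\eta)$, while $d(1-s_0)^2\le1$ because \eqref{eq:GH} gives
\[
1-s_0\le\frac{1-\ell_0}{1+\ell_0}\le\frac1{1+\sqrt b}.
\]
In both cases $d-\E_\theta H(T_\xi)\le d\eta/(d+\eta)+7$, and \eqref{eq:oracle2} follows from \eqref{eq:master}.
\end{proof}

Taking $Q$ to be the point mass at $\theta_i$ gives $\KL(Q,W)\le\log(1/w_i)$, and hence \eqref{eq:headline}. For the estimator of Example \ref{ex:george} it gives
\[
R(\theta,\delta_W)\le\min_i\{R(\theta,\delta^{\theta_i})+4\log(1/w_i)\}.
\]
The logarithmic order of the penalty cannot be improved. For $k\le d$ suitably chosen targets on the coordinate axes, every estimator has risk at least $(2-o(1))\log k$ at one of them as $k\to\infty$; see the single spike prior in \cite[Chapter 8]{Johnstone}.

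For comparison, the marginal $m_*$ in \cite[Theorem 4]{BSG} is a mixture of normal densities with variances at least $a$. There $a\ge4D/t^\star$, where $t^\star$ does not depend on the targets. Thus $\log m_*(x)+\|x\|^2/(2a)$ is convex, and the unbiased estimate of the risk difference is at least $-2d/a$. The risk of that estimator is consequently at least $d-dt^\star/(2D)$ for every $\theta$. With $d=100$ and ten equally weighted targets, this tends to $100$ as the targets separate. Our estimator has risk below $16.3$ at all ten targets, wherever they are placed.

\begin{example}[Shrinkage toward sets]
Let $\Theta_1,\Theta_2,\dots$ be bounded subsets of $\R^d$, and suppose that $\Theta_j$ is covered by $N_j$ balls of radius $\epsilon_j$. Let $W$ spread mass $1/\{j(j+1)\}$ evenly over the centers of the $j$th cover, with any remaining mass placed at the origin. With $b=d+1$, the single proper Bayes minimax estimator $\delta_W$ satisfies
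\[
\sup_{\theta\in\Theta_j}R(\theta,\delta_W)\le\epsilon_j^2+4\log N_j+8\log(j+1)+7\qquad\text{for all }j .
\]
For instance, fix an integer $M\ge1$, and for $j\le d$ let $\Theta_j$ consist of the vectors in $[-M,M]^d$ with at most $j$ nonzero coordinates. Rounding to integers gives $\epsilon_j^2=j/4$ and $N_j\le\binom dj(2M+1)^j$. The risk on $\Theta_j$ is then $O(j\log(edM/j))$, simultaneously for all $j\le d$.
\end{example}

\section{Necessity of tempering}\label{sec:necessity}

We now return to arbitrary priors, with no assumption of symmetry or smoothness. Recall that a positive superharmonic function $h$ on $\R^d$ is constant if $d\le2$. If $d\ge3$, the minimum principle gives $h(x)\ge c\|x\|^{2-d}$ for $\|x\|\ge1$ and some $c>0$. Consequently, for $p>0$,
\begin{equation}\label{eq:liouville}
\int h^p\,dx<\infty\quad\Longrightarrow\quad p(d-2)>d .
\end{equation}

The next lemma shows that the marginal of any minimax prior is nearly flat on some large regions. Its last part is classical (see \cite{S72} and \cite{Brown}), and we include the short proof.

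\begin{lemma}\label{lem:flat}
Suppose that $\delta_\pi$ is minimax, and let $\gamma=\nabla\log m$.
\begin{enumerate}
\item[(i)] $\|\gamma\|\le\sqrt2\,d$ everywhere.
\item[(ii)] There are points $y_j$ such that $m(x+y_j)/m(y_j)\to1$ for all $x$ and $\gamma(x+y_j)\to0$ for almost all $x$.
\item[(iii)] If $\pi$ is proper, then $d\ge5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The estimator $\delta_\pi$ is the gradient of a convex function, so
$\{\delta_\pi(y+z)-y\}^\top z\ge\gamma(y)^\top z$ for all $y$ and $z$. Hence
\[
d\ge R(y,\delta_\pi)\ge\E\big(\gamma(y)^\top Z/\|Z\|\big)_+^2=\frac{\|\gamma(y)\|^2}{2d}.
\]

(ii) By (i), the function $V=\phi*\log m$ is smooth, with $\nabla V(\theta)=\E\,\gamma(\theta+Z)$ and $\nabla^2V(\theta)=\E\,Z^\top\gamma(\theta+Z)$. Expanding the risk shows that minimaxity is equivalent to
\begin{equation}\label{eq:V}
2\nabla^2V(\theta)+\E\|\gamma(\theta+Z)\|^2\le0\qquad\text{for all }\theta .
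\end{equation}
Since $\nabla V$ is bounded, the divergence theorem shows that the average of $\nabla^2V$ over a ball of radius $j$ is $O(1/j)$. There are therefore points $y_j$ with $\E\|\gamma(y_j+Z)\|^2\to0$. Along a subsequence, $\gamma(\cdot+y_j)\to0$ almost everywhere. The functions $\log m(\cdot+y_j)-\log m(y_j)$ are uniformly Lipschitz and vanish at the origin, so a further subsequence converges locally uniformly. The limit has weak gradient zero, and is therefore zero.

(iii) By \eqref{eq:V} and Jensen's inequality, $2\nabla^2V+\|\nabla V\|^2\le0$. Thus $h=e^{V/2}$ is superharmonic. Jensen's inequality also gives $h^2\le\phi*m$, which is integrable. Now apply \eqref{eq:liouville} with $p=2$.
\end{proof}

Moving a flat region of one component over the other component leads to our converse of George's theorem. The two components need not come from the same prior.

\begin{theorem}\label{thm:converse}
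Let $\pi_1,\pi_2$ be priors with marginals $m_1,m_2$, let $\tau>0$, and put $u_i=m_i^{1/\tau}$. Suppose that
\begin{equation}\label{eq:two}
x+\tau\nabla\log\{w\,u_1(x)+(1-w)\,u_2(x-a)\}
\end{equation}
is minimax for all $a\in\R^d$ and $0<w<1$. Then $\phi*u_1$ and $\phi*u_2$ are superharmonic. In particular, if $\tau=1$, both priors are improper.
\end{theorem}

\begin{proof}
By Fatou's lemma, an almost everywhere limit of minimax estimators is minimax. Letting $w\to1$ and $w\to0$ shows that $\delta_{\pi_1}$ and $\delta_{\pi_2}$ are minimax.

Let $y_j$ be the points given by Lemma \ref{lem:flat}(ii) for $\pi_2$, and put $g_j(x)=u_2(x+y_j)/u_2(y_j)$. Then $g_j\to1$ and $\nabla g_j\to0$ almost everywhere. For each $\epsilon>0$, the estimator $x+\tau\nabla\log(\epsilon u_1+g_j)$ has the form \eqref{eq:two}. Its limit
\[
x+\frac{\tau\epsilon\,\nabla u_1(x)}{1+\epsilon u_1(x)}
\]
is therefore minimax. Expanding its risk and dropping the nonnegative quadratic term, we find that
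\[
\E\,\frac{Z^\top\nabla u_1(\theta+Z)}{1+\epsilon u_1(\theta+Z)}\le0\qquad\text{for all }\theta .
\]
By Lemma \ref{lem:flat}(i), $u_1$ and $\nabla u_1$ grow at most exponentially. We may thus let $\epsilon\to0$ by dominated convergence, which gives
\[
\nabla^2(\phi*u_1)(\theta)=\E\,Z^\top\nabla u_1(\theta+Z)\le0 .
\]
Translations preserve minimaxity, so the same argument applies to $u_2$. If $\tau=1$, then $\pi_i(\R^d)=\int\phi*u_i$, which is infinite by \eqref{eq:liouville}.
\end{proof}

When the prior is not allowed to change with the sample size, the superharmonicity condition is exactly necessary and sufficient.

\begin{corollary}\label{cor:george}
Let $\pi$ be a prior. The Bayes estimators under all mixtures of two translates of $\pi$ are minimax in the model $X\sim N_d(\theta,vI_d)$ for every $0<v\le1$ if and only if $\pi$ has a superharmonic density.
\end{corollary}

\begin{proof}
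Superharmonicity is preserved by translation, mixing and convolution with $\phi_v$, so sufficiency is the theorem of Stein \cite{Stein} and George \cite{G86a}. For necessity, Theorem \ref{thm:converse} and a change of scale show that $\pi*\phi_{2v}$ is superharmonic for each $v\le1$. As $v\to0$ these functions converge to $\pi$ in the sense of distributions. Hence $\nabla^2\pi\le0$, and a distribution with this property is given by a superharmonic function.
\end{proof}

Theorem \ref{thm:converse} excludes $\tau=1$ on grounds of minimaxity. Noninteger temperatures are excluded on grounds of admissibility.

\begin{lemma}\label{lem:integer}
Let $\pi$ be proper and let $\tau>0$. If every two target estimator \eqref{eq:multi} generated by $\pi$ at temperature $\tau$ is admissible, then $\tau$ is an integer.
\end{lemma}

\begin{proof}
Fix $a\ne0$. The function $F(z)=m(za)$ is entire in $z\in\mathbf C$. On the real axis it is positive and, since $\pi$ is proper, tends to zero in both directions. It follows that $F(z-1)/F(z)$ is not constant.

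Let $\Omega$ be the universal cover of $\{z\in\mathbf C:F(z)F(z-1)\ne0\}$, and fix a lift of the real axis. Let $L$ be the holomorphic logarithm of $F(z-1)/F(z)$ on $\Omega$ which is real on that lift. The imaginary part of $L$ is unbounded above. Indeed, if the quotient has a zero or a pole, we may wind around it repeatedly in the appropriate direction. If it has neither, $L$ extends to a nonconstant entire function, and Liouville's theorem applies to $e^{-iL}$.

Since $\Omega$ is connected, $e^{L/\tau}$ takes a negative real value. By the open mapping theorem it takes a whole interval of negative values, and only countably many of them are critical values. We can therefore choose $c>0$ and $z_0\in\Omega$ so that
\[
g=1+c\,e^{L/\tau}
\]
has a simple zero at $z_0$.

Consider the targets $0$ and $a$, with weights proportional to $1$ and $c$. Their estimator is admissible and continuous, so Brown's theorem shows that $\{m(x)^{1/\tau}+c\,m(x-a)^{1/\tau}\}^\tau$ is a marginal. Its restriction to the line $x=za$ thus extends to an entire function $J(z)$. On the real axis $J=Fg^\tau$. By the identity theorem,
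\[
\frac{J'}{J}=\frac{F'}F+\tau\,\frac{g'}g
\]
as meromorphic functions on $\Omega$. At $z_0$ the left side has integer residue, and the right side has residue $\tau$.
\end{proof}

Combining these results with Theorem \ref{thm:main}, we arrive at the classification.

\begin{theorem}\label{thm:iff}
For $d\ge1$ and $\tau>0$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is a proper prior whose multiple shrinkage estimators at temperature $\tau$ are admissible and minimax for all pairs of targets and all weights.
\item[(b)] There is a proper prior whose multiple shrinkage estimators at temperature $\tau$ are proper Bayes and minimax for every probability distribution of targets.
\item[(c)] $d\ge5$ and $\tau\in\{2,3,\dots\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (c) holds, take $b=d+1$ in \eqref{eq:kernel}. The prior with marginal $u^\tau$ is proper, and it satisfies (b) by Theorem \ref{thm:main}. Proper Bayes estimators are admissible, so (b) implies (a).

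Assume (a). Lemma \ref{lem:integer} shows that $\tau$ is an integer, and Theorem \ref{thm:converse} shows that $\tau\ne1$. Letting one weight tend to zero shows that $\delta_\pi$ is minimax, so $d\ge5$ by Lemma \ref{lem:flat}(iii).
\end{proof}

\section{Concluding remarks}

Some dependence of the generating prior on the targets or weights, as in \cite{BSG}, is unavoidable as long as proper priors are combined by ordinary mixing. It is no longer needed when the square roots of the marginals are mixed instead. Stein's square-root condition is linear in these square roots, and Lemma \ref{lem:power} identifies a convex, translation invariant class of them whose squares are again marginals. Within this class, propriety, minimaxity and a logarithmic price for not knowing the right target hold together. For $k$ targets the estimator requires only the $2k$ incomplete gamma integrals that define $f$ and $\ell$.

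Several questions remain. At one fixed noise variance, our necessary condition for ordinary mixtures is the superharmonicity of $\phi*m$, whereas George's sufficient condition is the superharmonicity of $m$. The proof of Theorem \ref{thm:converse} uses unequal weights, and we have not shown that two equally weighted targets rule out every proper prior. There is a factor of two between our penalty $4\log k$ and the general lower bound. Finally, our construction assumes a known variance and quadratic loss, and we make no claim about the predictive densities of the priors in Example \ref{ex:prior}.

\end{document}
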